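\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\UU{\boldsymbol{U}}
\def\VV{\boldsymbol{V}}
\def\XX{\boldsymbol{X}}
\def\YY{\boldsymbol{Y}}
\def\xx{\boldsymbol{x}}
\def\yy{\boldsymbol{y}}
\def\zz{\boldsymbol{z}}
\def\uu{\boldsymbol{u}}
\def\vv{\boldsymbol{v}}
\def\ww{\boldsymbol{w}}
\def\pp{\boldsymbol{p}}
\def\qq{\boldsymbol{q}}
\def\one{\boldsymbol{1}}
\def\zero{\boldsymbol{0}}
\def\SSS{\mathcal{S}}
\def\AAA{\mathcal{A}}
\def\tb{\bar{\tau}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
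\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Symmetric Bernoulli vectors and the structure of copulas with minimal mean Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove structure theorems for the $d$-dimensional copulas that minimize the mean pairwise Kendall's tau among all copulas. For such a copula, comparing two independent observations componentwise gives a symmetric Bernoulli vector with minimal convex sum. When $d$ is even, the minimizers are exactly the copulas whose conditional copula, given any event of positive probability, is $\Sigma$-countermonotonic. On each event of a countable partition, their components split into groups of even size in which any component determines the others. Still for even $d$, we find all the minimizers that are exchangeable, or have a $d/2$-dimensional margin with full support, or have dimension four. When $d$ is odd, the extremal copulas of Mutti and Semeraro are the only copulas whose conditional copulas are all $\Sigma$-countermonotonic. For every $d\ge3$, a minimizer has a support of dimension at most $\lceil d/2\rceil$ and is determined by its margins of that dimension, and both bounds are optimal.
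\end{abstract}

\section{Introduction}

For two continuous random variables, minimal dependence has a single meaning. The countermonotonic pair has the smallest sum in convex order, the smallest Spearman's rho and the smallest Kendall's tau. In dimension $d\ge3$ the lower Fr\'echet bound is not a copula, and several substitutes are in use, such as joint mixability and $\Sigma$-countermonotonicity (see \cite{LA}, \cite{PW} and \cite{WW}). These two notions are defined through sums, so they depend on the marginals. A marginal-free alternative is to minimize the mean of a rank correlation over all pairs of components (see \cite{GNB} and \cite{GKO} for these means). For Spearman's rho the answer is immediate: the minimizers are the copulas with constant sum. For Kendall's tau, the minimal value goes back to \cite{KBS}: it is $-1/(d-1)$ if $d$ is even and $-1/d$ if $d$ is odd. We ask which copulas attain it, and we call them $\tb$-smallest.

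Our starting point is \cite{MS}. There, Mutti and Semeraro characterize the symmetric Bernoulli vectors with minimal convex sum, and build extremal mixture copulas from them. These copulas minimize the mean Kendall's tau among extremal mixtures, and they are joint mixes if $d$ is even. If $d$ is odd, the extremal copulas among them are $\Sigma$-countermonotonic, but their mixtures need not be. The authors of \cite{MNS} show that every Kendall's tau matrix is attained by an extremal mixture, which settles existence but does not describe the other solutions. A different multivariate Kendall's tau, which counts only the pairs of observations concordant in all components, is minimized in \cite{FMS} and \cite{AF}. It agrees with the mean Kendall's tau for $d\le3$, but for $d\ge4$ its minimality is a much weaker condition. To our knowledge, no structural description of the $\tb$-smallest copulas was available for any $d\ge4$.

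We first relate these copulas to extremal negative dependence. Countermonotonicity survives conditioning on an event and passing to the new ranks, and we find all the copulas whose $\Sigma$-countermonotonicity survives in the same way (Theorem~\ref{thm:sigma}). If $d$ is even, they are the $\tb$-smallest copulas. If $d$ is odd, they are the $\Sigma$-countermonotonic extremal copulas of \cite{MS} and no others.

Our main structural result is Theorem~\ref{thm:structure}. In even dimension, minimality of the single number $\tb$ forces functional relations between pairs of components. On each event of a countable partition, the components split into groups of even size, each group is $\tb$-smallest by itself, and any member of a group determines the others. No regularity is assumed. The same argument shows that, in any dimension, a Kendall's tau matrix is positive definite whenever the bivariate margins have densities. For even $d$ we also obtain three global characterizations (Theorems~\ref{thm:global} and~\ref{thm:four}). There is exactly one exchangeable minimizer. If a $d/2$-dimensional margin has full support, the minimizer consists of antithetic pairs. If $d=4$, the minimizers are the limits of nested antithetic constructions.

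We then measure how rigid the minimizers are. For every $d\ge3$, the support has dimension at most $\lceil d/2\rceil$, and the margins of dimension $\lceil d/2\rceil$ determine the copula (Theorem~\ref{thm:rigid}). For even $d$, a copula with relative entropy $H$ from independence stays at least a constant times $e^{-2H/d}$ above the minimum, and this rate is attained (Theorem~\ref{thm:entropy}).

Several tools come from combinatorics. We use the composition of sign vectors from oriented matroid theory \cite{BLSWZ}, the polynomial method for intersection theorems (\cite{ABS} and \cite{FW}), Gallai's theorem on edge colourings \cite{Ga}, and a Fourier estimate in the style of \cite{Ha}. Two earlier results are similar in spirit to Theorem~\ref{thm:structure}, although we use neither. Bivariate copulas that avoid a permutation pattern have finitely supported conditional laws \cite{GHKP}, and the terminal lemma of \cite{MoS} deduces a pairing of residues from a balance condition on fractional parts.

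Section~\ref{sec:rep} associates a Bernoulli vector to each copula and presents two technical tools, proved in Appendix~\ref{app:rep}. Section~\ref{sec:main} contains the characterizations and the structure theorem, with the longer proofs in Appendix~\ref{app:main}. Section~\ref{sec:size} studies supports, margins and densities, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:six} gives an example in dimension six.

\section{Bernoulli representation}\label{sec:rep}

Throughout, $d\ge2$, $[d]=\{1,\dots,d\}$ and $m_d=\lceil d/2\rceil$. We denote by $C$ a $d$-dimensional copula, by $\mu$ its probability measure, and by $K$ the support of $\mu$. The random vectors $\UU$ and $\UU'$ are independent with law $\mu$. For $\xx,\yy\in\RR^d$, set
\begin{equation*}
\sigma(\xx,\yy)=\big(\sgn(x_j-y_j)\big)_{j\in[d]}\in\{-1,0,1\}^d,
\qquad
N(\xx,\yy)=\sum_{j=1}^d\sigma_j(\xx,\yy).
\end{equation*}
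Almost surely $\sigma(\UU,\UU')=2\XX-\one$, where $X_j=\ind{U_j>U_j'}$. We call $\XX$ the concordance vector of $C$. It is a symmetric Bernoulli vector, and its law carries the same information as the concordance signature of \cite{MNS}.

The Kendall's tau matrix $T$ has entries $\tau_{ij}=\E[\sigma_i(\UU,\UU')\sigma_j(\UU,\UU')]$, and the mean Kendall's tau is $\tb(C)=\binom d2^{-1}\sum_{i<j}\tau_{ij}$. For $a\in\RR^d$ we have
\begin{equation}\label{eq:square}
a^{\top}Ta=\E\bigg[\Big(\sum_{j=1}^d a_j\sigma_j(\UU,\UU')\Big)^2\bigg],
\qquad
\E[N(\UU,\UU')^2]=d+d(d-1)\tb(C).
\end{equation}

A symmetric Bernoulli vector is $\Sigma_{cx}$-smallest if its sum is smallest in convex order among all symmetric Bernoulli vectors of the same dimension. This holds exactly when the sum takes no values other than $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ (see Section~3.1 of \cite{MS}). Since $N(\UU,\UU')$ has the parity of $d$, the following known fact is a consequence of~\eqref{eq:square}.

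\begin{proposition}\label{prop:bound}
Let $\tau_d^*=-1/(d-1)$ if $d$ is even and $\tau_d^*=-1/d$ if $d$ is odd. Then $\tb(C)\ge\tau_d^*$. Equality holds if and only if $|N(\UU,\UU')|\le1$ almost surely, that is, if and only if the concordance vector is $\Sigma_{cx}$-smallest.
\end{proposition}

\begin{definition}
The copula $C$ is $\tb$-smallest if $\tb(C)=\tau_d^*$.
\end{definition}

For even $d$, the condition reads $N(\UU,\UU')=0$ almost surely.

\begin{example}\label{ex:basic}
The following vectors have $\tb$-smallest copulas.
\begin{enumerate}
\item[(a)] The vector $\VV=R\YY+(1-R)(\one-\YY)$, where $R$ is standard uniform and $\YY$ is an independent $\Sigma_{cx}$-smallest symmetric Bernoulli vector. These are the extremal mixture copulas of \cite{MS}. Given two independent copies, the one with the larger $|R-\frac12|$ decides all the comparisons, so the sign vector is $\pm(2\YY-\one)$ or $\pm(2\YY'-\one)$. If $\YY$ takes two values only, then $m_d$ fixed components of $\VV$ equal one uniform variable $V$ and the others equal $1-V$. We then speak of a \emph{balanced extremal copula}.
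\item[(b)] The antithetic vector $(\VV,\one-\VV)$ of \cite{HM}, where $\VV$ has any copula of dimension $\lfloor d/2\rfloor$. If $d$ is odd, we append one more uniform component, with arbitrary dependence on $\VV$.
\item[(c)] For odd $d$, the vector with components $\frac12(1+\langle\YY,e_j\rangle)$, where $\YY$ is uniform on the unit sphere of $\RR^3$ and $e_j=(\cos\frac{2\pi j}d,\sin\frac{2\pi j}d,0)$. The marginals are uniform by Archimedes' theorem. A generic line through the centre of a regular $d$-gon leaves $(d\pm1)/2$ vertices on each side, so $|N|=1$. No two $e_j$ are parallel, hence all bivariate margins have densities.
\end{enumerate}
\end{example}

\begin{remark}
Proposition~4.2 and Corollary~4.2 of \cite{MS} report half of the value $\tau^*_d$ for the copulas in (a). The countermonotonic case $d=2$ confirms the value $\tau_d^*$. The minimality statement in \cite{MS} is unaffected.
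\end{remark}

Our first tool deals with ties. Ties have probability zero, but the absence of functional dependence shows up precisely as a tie in some components and not in others. For $c\in\{-1,0,1\}^d$ and $\alpha\in\{-1,1\}^d$, let $c\circ\alpha$ be the vector obtained from $c$ by replacing each zero entry with the corresponding entry of $\alpha$. For a Borel set $E$ with $\mu(E)>0$, let
\begin{equation*}
\SSS(E)=\big\{\alpha\in\{-1,1\}^d:\ \PP(\UU\in E,\ \UU'\in E,\ \sigma(\UU,\UU')=\alpha)>0\big\}.
\end{equation*}
This set is non-empty, is invariant under $\alpha\mapsto-\alpha$, and increases with $E$.

\begin{definition}\label{def:regular}
A Borel set $E$ with $\mu(E)>0$ is regular if:
\begin{enumerate}
\item[(R1)] $\SSS(E')=\SSS(E)$ for every Borel set $E'\subseteq E$ with $\mu(E')>0$;
\item[(R2)] for all $\xx\in E$ and $\alpha\in\SSS(E)$, there are points $\zz\in K$ arbitrarily close to $\xx$ with $\sigma(\zz,\xx)=\alpha$;
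\item[(R3)] $\sigma(\xx,\yy)\circ\alpha\in\SSS(E)$ for all $\xx,\yy\in E$ and $\alpha\in\SSS(E)$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:regular}
For every copula there is a finite or countable family of disjoint compact regular sets whose union has $\mu$-measure one.
\end{proposition}

We call such a family a regular partition. Our second tool is algebraic.

\begin{proposition}\label{prop:poly}
Let $1\le r\le d$ and $A\subseteq\{1,\dots,n\}^d$. Suppose that $\#\{j:p_j>q_j\}\le r$ for all $\pp,\qq\in A$. Then every real function on $A$ is a sum of functions that each depend on at most $r$ coordinates, and
\begin{equation*}
|A|\le\sum_{k=0}^r\binom dk(n-1)^k .
\end{equation*}
\end{proposition}

For $r=d-1$ this is the usual bound $n^d-(n-1)^d$ for weak antichains, whose continuous counterpart is studied in \cite{EMPR}.

\section{Minimal Kendall's tau and extremal negative dependence}\label{sec:main}

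We recall two notions from \cite{PW}. The copula $C$ is a joint mix if $\sum_jU_j$ is almost surely constant. It is $\Sigma$-countermonotonic if, for every $J\subseteq[d]$,
\begin{equation*}
\Big(\sum_{j\in J}(U_j-U_j')\Big)\Big(\sum_{j\notin J}(U_j-U_j')\Big)\le0\quad\text{almost surely}.
\end{equation*}
Every joint mix is $\Sigma$-countermonotonic.

\subsection{Conditional copulas}

Let $B$ be a Borel set with $\mu(B)>0$, and let $\mu_B$ be the law of $\UU$ given $\UU\in B$. Its marginal distribution functions $F_{B,j}$ are continuous. We write $F_B(\xx)=(F_{B,j}(x_j))_{j\in[d]}$. The \emph{conditional copula} $C_B$ is the copula of $\mu_B$, that is, the image of $\mu_B$ under $F_B$.

\begin{theorem}\label{thm:sigma}
If $d$ is even, the following are equivalent:
\begin{enumerate}
\item $C$ is $\tb$-smallest;
\item every conditional copula $C_B$ is a joint mix;
\item every conditional copula $C_B$ is $\Sigma$-countermonotonic.
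\end{enumerate}
If $d$ is odd, Point~3 holds if and only if $C$ is a balanced extremal copula.
\end{theorem}

\begin{proof}
The map $F_B$ almost surely preserves the sign vector of two independent observations from $\mu_B$. Hence $C_B$ is $\tb$-smallest whenever $C$ is. If $d$ is even and $C$ is $\tb$-smallest, then
\begin{equation*}
2\sum_{j=1}^dU_j-d=\E[N(\UU,\UU')\mid\UU]=0 .
\end{equation*}
Applying this to $C_B$ shows that Point~1 implies Point~2, which implies Point~3. If $d$ is odd and $C$ is a balanced extremal copula, then $C_B=C$. Two complementary partial sums are affine functions of one uniform variable, with integer slopes that add up to $\pm1$. The product of the slopes is not positive, so Point~3 holds (this is Proposition~3.6 of \cite{MS}).

Now assume Point~3, for any $d$. Consider the closed symmetric set
\begin{equation*}
\Gamma=\Big\{\vv\in\RR^d:\ v_j\sum_{i\ne j}v_i\le0\text{ for all }j\in[d]\Big\}.
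\end{equation*}
We claim that
\begin{equation}\label{eq:gamma}
F_B(\xx)-F_B(\yy)\in\Gamma\qquad\text{whenever }\xx,\yy\in K\text{ and }\mu(B)>0 .
\end{equation}
By continuity of $F_B$, this holds if $\xx$ and $\yy$ are in the support of $\mu_B$. In general, add to $B$ two open balls centred at $\xx$ and $\yy$, and let their radius tend to zero. The added mass tends to zero, which gives~\eqref{eq:gamma}.

Let $E$ be a regular set, $\xx\in E$ and $\alpha\in\SSS(E)$. Note that $\xx\in K$ by (R2). Let $\yy\in K$ be such that $s=\sigma(\xx,\yy)$ has no zero entry. By (R2), the two disjoint open sets
\begin{equation*}
O_{\pm}=\{\zz:\ \sigma(\zz,\xx)=\mp\alpha,\ \sigma(\zz,\yy)=s\}
\end{equation*}
meet $K$, so they have positive measure. For $\zz\in O_\pm$ we have
\begin{equation*}
\ind{z_j\le x_j}-\ind{z_j\le y_j}=\tfrac12(s_j\pm\alpha_j).
\end{equation*}
Since $\mu$ has no atoms, for each $\lambda\in[0,1]$ there is $B\subseteq O_+\cup O_-$ with $\mu(B)>0$ and $\mu_B(O_+)=\lambda$. Let $I=\{j:\alpha_j=s_j\}$. By~\eqref{eq:gamma}, $\Gamma$ contains the vector $\vv^{\lambda}$ given by
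\begin{equation*}
v^\lambda_j=\lambda s_j\quad(j\in I),\qquad v^\lambda_j=(1-\lambda)s_j\quad(j\notin I).
\end{equation*}

Suppose that $\sum_js_j\ne0$. Changing the signs of $s$ and $\alpha$ if necessary, we may assume that $\sum_js_j>0$ and $\sum_{j\in I}s_j>0$. Testing $\vv^1\in\Gamma$ at an index $j\in I$ with $s_j=1$ gives $\sum_{j\in I}s_j=1$. If some $j\notin I$ had $s_j=1$, the condition $\vv^\lambda\in\Gamma$ would fail at that index for $\lambda<1$ close to $1$. Therefore $0<\sum_js_j=1-(d-|I|)$, and so $I=[d]$. We have proved that
\begin{equation}\label{eq:dichotomy}
N(\xx,\yy)=0,\qquad\text{or}\qquad|N(\xx,\yy)|=1\ \text{ and }\ \sigma(\xx,\yy)=\pm\alpha .
\end{equation}

By Proposition~\ref{prop:regular}, this applies to almost every pair $(\xx,\yy)$. If $d$ is even, only the first alternative is possible, and Point~1 follows. If $d$ is odd, only the second is possible. Taking $\xx$ and $\yy$ in two sets of a regular partition and exchanging their roles, we see that $\pm\alpha$ is the same for all these sets. Thus $\tau_{ij}=\alpha_i\alpha_j$ for all $i,j$, with $|\sum_j\alpha_j|=1$. Every pair is comonotonic or countermonotonic, and $C$ is a balanced extremal copula.
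\end{proof}

\begin{remark}
The second part of the proof uses only sets $J$ with one element. Theorem~\ref{thm:sigma} therefore remains true if, in Point~3, we only require each component to be countermonotonic to the sum of the others. This is the stopping condition of the rearrangement algorithm of \cite{PR}.
\end{remark}

\subsection{Complete dependence}

Let $E$ be a compact regular set. We say that two indexes $i,j$ are equivalent on $E$ if
\begin{equation*}
x_i=y_i\iff x_j=y_j\qquad\text{for all }\xx,\yy\in E,
\end{equation*}
and we call the equivalence classes the \emph{groups} of $E$. If $i$ and $j$ are in the same group, the compact set $\{(x_i,x_j):\xx\in E\}$ is the graph of a homeomorphism $h_{ij}$ between two compact subsets of $[0,1]$. Thus $U_j=h_{ij}(U_i)$ on the event $\{\UU\in E\}$: given this event, the two components are mutually completely dependent.

\begin{theorem}\label{thm:structure}
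Let $E$ be any set of a regular partition of $C$.
\begin{enumerate}
\item If $Ta=\zero$, then $\sum_{j\in G}a_j\alpha_j=0$ for every group $G$ of $E$ and every $\alpha\in\SSS(E)$.
\item If $d$ is even and $C$ is $\tb$-smallest, then every group $G$ of $E$ has even size. Given $\UU\in E$, the vector $(U_j)_{j\in G}$ has a $\tb$-smallest copula, and each of its components determines the others.
\item If $C$ is $\tb$-smallest, for $d$ even or odd, then there are at most $m_d$ components that determine $\UU$ continuously on the event $\{\UU\in E\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Point 1.} Call $J\subseteq[d]$ null if $\sum_{j\in J}a_j\alpha_j=0$ for all $\alpha\in\SSS(E)$. The set $[d]$ is null by~\eqref{eq:square}. Let $J$ be null, let $\xx,\yy\in E$, and let $Z=\{j:x_j=y_j\}$. For $\alpha\in\SSS(E)$, both $\sigma(\xx,\yy)\circ\alpha$ and $\sigma(\xx,\yy)\circ(-\alpha)$ belong to $\SSS(E)$ by (R3). Hence
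\begin{equation*}
\sum_{j\in J\setminus Z}a_j\sigma_j(\xx,\yy)\pm\sum_{j\in J\cap Z}a_j\alpha_j=0
\end{equation*}
for both signs. It follows that $J\cap Z$ is null, and then so is $J\setminus Z$. The groups are the atoms of the Boolean algebra generated by the sets $Z$. They are obtained from $[d]$ by finitely many such splittings, so they are null.

\emph{Point 2.} By~\eqref{eq:square}, $T$ is positive semidefinite and $\one^\top T\one=0$, so $T\one=\zero$. Point~1 gives $\sum_{j\in G}\alpha_j=0$ for all $\alpha\in\SSS(E)$. Thus $|G|$ is even, and Proposition~\ref{prop:bound} applies in dimension $|G|$.

\emph{Point 3.} Let $\{j_1,\dots,j_k\}$ be a set of indexes, minimal under inclusion, such that the projection on these coordinates is injective on $E$. Its inverse is continuous because $E$ is compact. By minimality, for each $l\le k$ there are two points of $E$ that differ at $j_l$ and agree at every other $j_h$. Let $c^l$ be their sign vector, and let $J_l$ be the set of indexes at which $c^l$ is non-zero and $c^1,\dots,c^{l-1}$ vanish. The sets $J_l$ are disjoint, and $j_l\in J_l$.

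Fix $\alpha\in\SSS(E)$. Set $n_l=\sum_{j\in J_l}c^l_j$, and let $n_0$ be the sum of the $\alpha_j$ over the indexes in no $J_l$. By repeated use of (R3),
\begin{equation*}
(\epsilon_1c^1)\circ\big((\epsilon_2c^2)\circ\cdots\circ\big((\epsilon_kc^k)\circ(\epsilon_0\alpha)\big)\big)\in\SSS(E)
\end{equation*}
for all signs $\epsilon_0,\dots,\epsilon_k$. The entries of this vector add up to $\sum_l\epsilon_ln_l$, so $\sum_l|n_l|\le1$. Since $n_l$ has the parity of $|J_l|$, at most one of the non-empty sets $J_l$ has odd size. Hence $2k-1\le d$, that is, $k\le m_d$.
\end{proof}

The dependence between different groups cannot be restricted. Indeed, if $[d]$ splits into sets of even size that each carry a $\tb$-smallest margin, then $C$ is $\tb$-smallest however these margins are coupled. The next example shows that the groups cannot be reduced to countermonotonic pairs.

\begin{example}\label{ex:digits}
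Let $d\ge4$ be even. Let $\xx^{(1)},\xx^{(2)},\dots$ be a sequence of period $p$ that runs through all the binary vectors with $d/2$ ones, and let $B_1,B_2,\dots$ be independent fair bits. Define
\begin{equation*}
\UU=\sum_{k\ge1}2^{-k}\big(B_k\xx^{(k)}+(1-B_k)(\one-\xx^{(k)})\big).
\end{equation*}
The marginals are uniform. If the bits of two observations first differ at position $k$, their sign vector is almost surely $\pm(2\xx^{(k)}-\one)$. Hence the copula is $\tb$-smallest.

Let $\mu(E)>0$. By L\'evy's zero-one law, there is an initial string of bits given which $\UU\in E$ has probability greater than $1-2^{-p}$. This event then has positive probability given each of the $2^p$ values of the next $p$ bits. Therefore $\SSS(E)$ contains every sign vector with sum zero. By Point~1, every compact regular set has the single group $[d]$. Moreover, no pair of components is comonotonic or countermonotonic given any event of positive probability.
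\end{example}

Regular sets also give information on arbitrary Kendall's tau matrices.

\begin{corollary}\label{cor:matrix}
If all bivariate margins of $C$ have densities, then $T$ is positive definite. If $d\ge3$ and all trivariate margins have densities, then $C$ does not minimize, among all copulas, any non-zero linear combination $\sum_{i<j}b_{ij}\tau_{ij}$.
\end{corollary}

\begin{proof}
Let $E$ be a compact regular set. Suppose that $Ta=\zero$ and $a_i\neq0$. By Point~1 of Theorem~\ref{thm:structure}, the group of $i$ contains some $j\ne i$. Then $(U_i,U_j)$ lies with positive probability on the graph of $h_{ij}$, which is Lebesgue null. This proves the first claim.

For the second, set $q(\alpha)=\sum_{i<j}b_{ij}\alpha_i\alpha_j$. The linear combination equals $\E[q(\sigma(\UU,\UU'))]$. Its minimum is $\min q$, attained by a vector whose components equal $V$ or $1-V$. Thus $q$ is constant on $\SSS(E)$ if $C$ is a minimizer. Fix $i<j$, and draw two points from $\mu_E$ that share the coordinates $i,j$ and are conditionally independent given them. The trivariate margins of $\mu_E$ have densities, so these points almost surely differ in all other coordinates. Let $c$ be the sign vector of one such pair of points of $E$. The $(i,j)$ margin of $\mu_E$ is neither comonotonic nor countermonotonic, so $(\alpha_i,\alpha_j)$ takes all four values on $\SSS(E)$. By (R3), $q(c\circ\alpha)$ is the same for these four values, which forces $b_{ij}=0$.
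\end{proof}

Together with Example~\ref{ex:basic}(c), this shows that a $\tb$-smallest copula whose bivariate margins all have densities exists if and only if $d$ is odd.

\subsection{Explicit characterizations}

Theorem~\ref{thm:structure} is local. We now find all the minimizers in three cases. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:global}
Let $d=2r$ be even.
\begin{enumerate}
\item There is exactly one exchangeable $\tb$-smallest copula. It is the copula of Example~\ref{ex:basic}(a) with $\YY$ uniform on the binary vectors with $r$ ones.
\item Suppose that $(U_1,\dots,U_r)$ has support $[0,1]^r$. Then $C$ is $\tb$-smallest if and only if there is a permutation $\pi$ of $\{1,\dots,r\}$ such that $U_{r+\pi(i)}=1-U_i$ almost surely for all $i\le r$.
\end{enumerate}
\end{theorem}

Point~1 extends to every even dimension the fact that Kendall's tau equal to $-1$ identifies the copula. It fails for $d=3$, where Example~\ref{ex:basic}(c) is a second exchangeable solution.

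The third case is dimension four, with no further assumption. Consider linear orders $\prec_1,\dots,\prec_d$ on $\{1,\dots,n\}$, positive weights $p_1,\dots,p_n$ with sum one, and copulas $C_1,\dots,C_n$. Draw a label $L$ with $\PP(L=l)=p_l$, draw $\VV$ from $C_L$, and set
\begin{equation}\label{eq:subst}
U_j=\sum_{h\prec_jL}p_h+p_LV_j,\qquad j\in[d].
\end{equation}
This vector has uniform marginals, and we call its copula a \emph{substitution} of $C_1,\dots,C_n$. For even $d$, the orders are \emph{tied} if, for all labels $h\ne l$, exactly $d/2$ of them put $h$ before $l$. They are \emph{antithetic} if they form $d/2$ pairs of mutually reversed orders, and in that case they are tied. Substituting $\tb$-smallest copulas into tied orders gives a $\tb$-smallest copula, because two observations with different labels have $N=0$.

Let $\AAA_d$ be the smallest class that contains the balanced extremal copulas and is closed under substitution into antithetic orders.

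\begin{theorem}\label{thm:four}
A four-dimensional copula is $\tb$-smallest if and only if it is a uniform limit of copulas in $\AAA_4$.
\end{theorem}

Appendix~\ref{app:six} shows that the corresponding statement is false for $d=6$.

\section{Supports, margins and densities}\label{sec:size}

Minimality of the mean Spearman's rho imposes one linear equation on the support. Minimality of the mean Kendall's tau removes $\lfloor d/2\rfloor$ dimensions.

\begin{theorem}\label{thm:rigid}
Let $d\ge3$ and let $C$ be $\tb$-smallest.
\begin{enumerate}
\item If each axis is divided into $n$ intervals, at most $\sum_{k\le m_d}\binom dk(n-1)^k$ of the $n^d$ cells have positive mass. In particular, the upper box-counting dimension and the Hausdorff dimension of $K$ are at most $m_d$.
\item No other copula has the same $m_d$-dimensional margins as $C$.
\end{enumerate}
The number $m_d$ cannot be lowered in the dimension bound or in Point~2.
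\end{theorem}

\begin{proof}
Let $A\subseteq\{1,\dots,n\}^d$ index the cells with positive mass. Almost surely $U_j>U_j'$ holds for at most $m_d$ indexes, so $A$ satisfies the assumption of Proposition~\ref{prop:poly} with $r=m_d$. This gives the bound on $|A|$. With intervals of length $1/n$, the set $K$ is covered by $O(n^{m_d})$ closed cubes of side $1/n$, and Point~1 follows.

Let $C'$ have the same $m_d$-dimensional margins as $C$. Since $m_d\ge2$, the copula $\frac12(C+C')$ has the same bivariate margins as $C$, so it is $\tb$-smallest. Fix a grid, and let $A$ index the cells to which this mixture gives positive mass. Both $C$ and $C'$ are concentrated on these cells. By Proposition~\ref{prop:poly}, the indicator of any one of them agrees on $A$ with a sum of functions of at most $m_d$ coordinates. It therefore has the same expectation under $C$ and $C'$. The grid is arbitrary, so $C=C'$.

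For optimality, note that Example~\ref{ex:basic}(b) is built from an arbitrary copula of dimension $m_d$. The independence copula gives a support of dimension $m_d$. The Farlie-Gumbel-Morgenstern copula with density $1+\prod_{j\le m_d}(1-2u_j)$ gives a different $\tb$-smallest copula with the same margins of dimension $m_d-1$.
\end{proof}

In particular, a copula with a density $f$ never attains $\tau_d^*$. For even $d$ we can say how close it can come, in terms of its relative entropy from independence, $H(C)=\int f\log f$.

\begin{theorem}\label{thm:entropy}
Let $d$ be even and let $C$ have a density with $H(C)<\infty$. Then
\begin{equation*}
\tb(C)-\tau_d^*\ge\frac{1}{e\,d(d-1)}\,e^{-2H(C)/d}.
\end{equation*}
There are copulas with arbitrarily large $H(C)$ for which $\tb(C)-\tau^*_d=\frac1{d-1}e^{-2H(C)/d}$.
\end{theorem}

\begin{proof}
Write $d=2r$ and $\varepsilon(\yy)=\PP(N(\yy,\UU)\ne0)$. Let $\UU^1,\dots,\UU^n$ have law $\mu$, let $\YY$ be uniform on $[0,1]^d$, and take all these vectors independent. Set $\xi_j=(\sgn(Y_j-U_j^l))_{l\le n}\in\mathbb{Z}^n$. Then
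\begin{equation*}
I_n:=\int_{[0,1]^d}(1-\varepsilon(\yy))^n\,d\yy=\PP(\xi_1+\dots+\xi_d=\zero).
\end{equation*}
Given the sample $\UU^1,\dots,\UU^n$, the vectors $\xi_j$ are independent. Let $\phi_j(\theta)$ be the conditional expectation of $e^{2\pi i\langle\theta,\xi_j\rangle}$. Fourier inversion and the inequality of arithmetic and geometric means give
\begin{equation*}
I_n=\E\int_{[0,1]^n}\prod_{j=1}^d\phi_j(\theta)\,d\theta
\le\frac1d\sum_{j=1}^d\E\int_{[0,1]^n}|\phi_j(\theta)|^{2r}\,d\theta .
\end{equation*}

The last integral is the conditional probability that two independent sums of $r$ independent copies of $\xi_j$ are equal. The points $U_j^1,\dots,U_j^n$ cut $[0,1]$ into $n+1$ gaps. The sums are equal exactly when the two underlying samples of $r$ uniform points have the same count in every gap. Since $U_j$ is uniform, all the $(n+2r)!/(n!\,r!\,r!)$ interleavings of the three samples are equally likely. The number of favourable ones is
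\begin{equation*}
\sum_{k_0+\dots+k_n=r}\ \prod_{h=0}^n\binom{2k_h}{k_h}\le4^r\binom{n+r}{r}.
\end{equation*}
Therefore
\begin{equation*}
I_n\le4^rr!\,\frac{(n+r)!}{(n+2r)!}\le4^rr!\,\frac{n!}{(n+r)!},
\end{equation*}
and this also holds for $I_0=1$. Averaging over $n$ with Poisson weights of mean $\lambda>0$, we get
\begin{equation*}
\int_{[0,1]^d}e^{-\lambda\varepsilon(\yy)}\,d\yy
=\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}I_n
\le\frac{4^rr!}{\lambda^r}\le\Big(\frac{4r}{\lambda}\Big)^r .
\end{equation*}
Jensen's inequality, applied to $e^{-\lambda\varepsilon(\UU)}/f(\UU)$, now yields
\begin{equation*}
-\lambda\,\E[\varepsilon(\UU)]-H(C)\le r\log\frac{4r}\lambda .
\end{equation*}
Let $\delta=\E[N(\UU,\UU')^2]=d(d-1)(\tb(C)-\tau_d^*)$, which is positive by Corollary~\ref{cor:matrix}. Since $N(\UU,\UU')$ is even, $\E[\varepsilon(\UU)]\le\delta/4$. The choice $\lambda=4r/\delta$ gives $\log\delta\ge-1-H(C)/r$, which is the stated inequality.

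Finally, take $r$ independent pairs, each uniform on the union of the $n$ squares of side $1/n$ along the anti-diagonal of $[0,1]^2$. Each pair has Kendall's tau $-1+1/n$. Hence $H(C)=r\log n$ and $\tb(C)-\tau_d^*=1/((d-1)n)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

In \cite{MS}, Bernoulli vectors with minimal convex sum are used to construct copulas. The concordance vector goes in the opposite direction, and it applies to every copula. In even dimension, asking it to have minimal convex sum gives a marginal-free notion that keeps several features of bivariate countermonotonicity. It is equivalent to $\Sigma$-countermonotonicity of all conditional copulas, it forces local complete dependence, and it has a unique exchangeable solution.

Our results do not list all the minimizers for $d\ge5$. For even $d\ge6$, it remains to classify the groups of Theorem~\ref{thm:structure} and the ways in which the sets of a regular partition fit together. For odd $d$, Example~\ref{ex:basic}(c) shows that no pair of components need be completely dependent, and we leave open the analogue of Theorem~\ref{thm:entropy}.

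\appendix

\section{Proofs of Section~\ref{sec:rep}}\label{app:rep}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
It is enough to show that every Borel set $B$ with $\mu(B)>0$ contains a compact regular set. A maximal disjoint family of compact regular sets is then at most countable and has full measure.

Choose a Borel set $D\subseteq B$ of positive measure for which $\SSS(D)$ has the fewest elements. Then $D$ satisfies (R1). For $\alpha\in\SSS(D)$ and an open box $Q$ with rational corners, let
\begin{equation*}
Z_{Q,\alpha}=\big\{\xx\in D\cap Q:\ \mu\{\zz\in D\cap Q:\sigma(\zz,\xx)=\alpha\}=0\big\}.
\end{equation*}
This is a Borel set. If it had positive measure, Fubini's theorem would give $\alpha\notin\SSS(Z_{Q,\alpha})$, contradicting (R1). These countably many sets are therefore null. Let $E$ be a compact subset of $D$, of positive measure, that meets none of them. Then $E$ satisfies (R1) and $\SSS(E)=\SSS(D)$.

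Let $K_D\subseteq K$ be the support of $\mu_D$. Take $\xx\in E$ and $\alpha\in\SSS(E)$. For every rational open box $Q$ containing $\xx$, the set $\{\zz\in Q:\sigma(\zz,\xx)=\alpha\}$ has positive $\mu_D$-measure, so it meets $K_D$. This proves (R2), with $\zz\in K_D$, and shows that $E\subseteq K_D$.

Let also $\yy\in E$. If such a point $\zz$ is close enough to $\xx$, then $\sigma(\zz,\yy)=\sigma(\xx,\yy)\circ\alpha$. This vector has no zero entry, so $\sigma$ is constant on a neighbourhood of $(\zz,\yy)\in K_D\times K_D$. Hence $\sigma(\xx,\yy)\circ\alpha\in\SSS(D)=\SSS(E)$, which is (R3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
For $\qq\in A$, define
\begin{equation*}
P_{\qq}(\pp)=\prod_{l=1}^r\Big(l-\sum_{j=1}^d\ind{p_j>q_j}\Big).
\end{equation*}
Expanding the product shows that $P_{\qq}$ is a sum of functions of at most $r$ coordinates of $\pp$. For $\pp\in A$, the inner sum belongs to $\{0,\dots,r\}$. Hence $P_{\qq}(\pp)=r!$ if $\pp\le\qq$ componentwise, and $P_{\qq}(\pp)=0$ otherwise. If $A$ is listed in lexicographic order, the matrix $(P_{\qq}(\pp))_{\pp,\qq\in A}$ is triangular with non-zero diagonal. The functions $P_{\qq}$ are thus a basis of $\RR^A$, which proves the first claim.

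Every function of at most $r$ coordinates is a linear combination of the products $\prod_{j\in J}\ind{p_j=t_j}$, with $|J|\le r$ and $t_j\in\{2,\dots,n\}$. Counting these products gives the bound on $|A|$.
\end{proof}

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
The copulas in the statement are $\tb$-smallest by Example~\ref{ex:basic}. Conversely, let $C$ be $\tb$-smallest.

\emph{Point 1.} Let $\xx$ belong to a regular set $E$, let $\alpha\in\SSS(E)$, and let $\yy\in K$. By (R2), each of the vectors $\sigma(\xx,\yy)\circ(\pm\alpha)$ is the sign vector of a pair of points of $K$. It has no zero entry, so it is taken by $\sigma(\UU,\UU')$ with positive probability, and its sum is zero. Averaging the two sums gives $N(\xx,\yy)=0$, even if $\xx$ and $\yy$ have ties.

Suppose that $C$ is exchangeable, so that $K$ is invariant under permutations of the coordinates. If $x_i<x_j<x_k$, define $\yy\in K$ by $(y_i,y_j,y_k)=(x_k,x_i,x_j)$, leaving the other coordinates unchanged. Then $N(\xx,\yy)=1$, a contradiction. By Proposition~\ref{prop:regular}, the components of $\UU$ almost surely take at most two distinct values.

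Let $M=\max_jU_j$ and $J=\{j:U_j=M\}$. If two observations have the same set $J$, their sign vector is constant on $J$ and on its complement. Its sum is zero, so $|J|=r$ almost surely. By Theorem~\ref{thm:sigma}, $\sum_jU_j=r$, so the components outside $J$ equal $1-M$. Thus $M=\max(U_1,1-U_1)$ is uniform on $[\frac12,1]$. By exchangeability, given $M$, the set $J$ is uniform on the subsets of size $r$. This determines the law of $\UU$.

\emph{Point 2.} For $\mu$-almost every $\xx$ we have $\sum_j\ind{U_j\le x_j}=r$ almost surely. The left-hand side depends continuously on $\xx$ in $L^1$, so the identity holds for every $\xx\in K$. Set $W_j=1-U_{r+j}$. For a point $(\uu,\one-\ww)\in K$, with $\uu,\ww\in[0,1]^r$, the identity becomes
\begin{equation}\label{eq:chains}
\sum_{i=1}^r\ind{U_i\le u_i}=\sum_{j=1}^r\ind{W_j\le w_j}\quad\text{almost surely}.
\end{equation}
The projection of the compact set $K$ on the first $r$ coordinates is the support of $(U_1,\dots,U_r)$. Hence every $\uu\in[0,1]^r$ occurs in~\eqref{eq:chains} with some $\ww$.

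For $\uu=\zero$, taking expectations gives $\ww=\zero$. Thus $(\zero,\one)\in K$, and $\PP(W_1\le s,\dots,W_r\le s)>0$ for every $s>0$. Now fix $i$ and $t\in(0,1)$, and let $\uu$ have $i$-th entry $t$ and zeros elsewhere. The left-hand side of~\eqref{eq:chains} is at most one, so at most one $w_j$ is positive. Comparing expectations, this entry equals $t$. Hence $\{U_i\le t\}=\{W_j\le t\}$ up to a null set, for some $j$.

By the assumption on the support, any two of the events $\{U_i\le t\}$ differ on a set of positive probability. So there is a unique permutation $\pi_t$ with $\{U_i\le t\}=\{W_{\pi_t(i)}\le t\}$ up to null sets, for all $i$. By continuity in $L^1$, the finitely many disjoint sets $\{t:\pi_t=\pi\}$ are closed in $(0,1)$. Since $(0,1)$ is connected, $\pi_t=\pi$ does not depend on $t$, and $W_{\pi(i)}=U_i$ almost surely.
\end{proof}

The next proof uses Gallai's theorem (\cite{Ga}, see also \cite{GS}). It concerns an edge colouring of a finite complete graph, with at least two vertices, in which no triangle has three different colours. It states that the vertices can be split into at least two non-empty parts so that at most two colours appear on the edges between different parts.

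\begin{proof}[Proof of Theorem~\ref{thm:four}]
The copulas in $\AAA_4$ are $\tb$-smallest. So are their uniform limits, because Kendall's tau is continuous under uniform convergence \cite{Ne}.

For the converse, fix a balanced extremal copula $C^*$. We claim that substituting $C_1=\dots=C_n=C^*$ into four tied orders, with any weights, gives a copula in $\AAA_4$. We use induction on $n$, the case $n=1$ being trivial.

Let $n\ge2$. Colour each pair of labels by the unique $j\in\{2,3,4\}$ such that $\prec_j$ and $\prec_1$ agree on that pair. Suppose that $h\prec_1k\prec_1l$ and that $\{h,l\}$ has colour $j$. Then $h\prec_jl$, so $h\prec_jk$ or $k\prec_jl$. In other words,
\begin{equation}\label{eq:colour}
\{h,k\}\text{ or }\{k,l\}\text{ also has colour }j .
\end{equation}
In particular, no triangle has three colours. By Gallai's theorem, some colour $j$ does not appear between parts. The graph on $\{1,\dots,n\}$ formed by the pairs of colour $j$ therefore has at least two connected components.

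By~\eqref{eq:colour}, these components are intervals of $\prec_1$. If $\{h,k\}$ has colour $j$ and $l$ lies in another component, then neither $\{h,l\}$ nor $\{k,l\}$ has colour $j$, so they have the same colour. Thus all the pairs between two given components have the same colour, and each of the four orders places one of the two components entirely before the other. We obtain four tied orders on the set of components. The first and the $j$-th are mutually reversed, hence so are the other two. Our copula is the substitution, into these antithetic orders, of the copulas given by the individual components with normalized weights. These are in $\AAA_4$ by induction, and the claim follows.

Now let $C$ be $\tb$-smallest, and draw an infinite independent sample from $\mu$. Almost surely, any two observations have no ties and satisfy $N=0$, and the empirical measures converge weakly to $\mu$. Fix such a realization. The coordinates define four tied orders on the first $n$ observations. Let $C^{(n)}\in\AAA_4$ be the substitution of $C^*$ into these orders, with equal weights. For each observation, $C^{(n)}$ puts mass $1/n$ in a cube of side $1/n$ whose upper corner is the vector of ranks divided by $n$. The empirical marginals converge uniformly to the uniform distribution, so the largest distance from an observation to its cube tends to zero. Hence $C^{(n)}\to C$ weakly, and therefore uniformly.
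\end{proof}

\section{An example in dimension six}\label{app:six}

\begin{example}
Consider the following six orders of five labels, each listed from the smallest label to the largest:
\begin{equation*}
12345,\quad21435,\quad13254,\quad45312,\quad54231,\quad53421 .
\end{equation*}
A pair $\{l,l+1\}$ is in its natural order in two of the first three lists and in one of the last three. Every other pair is in its natural order in the first three lists only. The orders are therefore tied, and substituting a balanced extremal copula into them gives a $\tb$-smallest copula $C$.

No two of the six orders are mutually reversed. Moreover, no set of two, three or four labels is an interval of all of them. Such a set would consist of consecutive integers, but the fourth order breaks $234$, $1234$ and $2345$, the fifth breaks $12$, $34$ and $345$, and the sixth breaks $23$, $45$ and $123$.

The set of $5$-tuples of points that are ranked in this way is open, and it has positive probability for a sample from $C$. It has probability zero for every copula in $\AAA_6$, by induction on the construction. For a balanced extremal copula, the observed orders are antithetic. In a substitution~\eqref{eq:subst}, the observations with the same label form an interval of all six orders, so the five labels must be all equal or all distinct. The first case has probability zero by induction, and in the second the observed orders are antithetic. By the portmanteau theorem, $C$ is not a limit of copulas in $\AAA_6$.
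\end{example}

\end{document}
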